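# The Finite-Size Floor of Ensemble Diversity for Energy Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ thermostatically controlled loads that warm and cool at constant, device-dependent speeds and are released from a common state after a demand response event. Métivier, Luchnikov and Chertkov found that diversity of the cycle times damps the resulting oscillation of consumption down to a floor of order $N^{-1/2}$. We determine how far this floor can be lowered when the cycle times are chosen rather than drawn independently. The error is the squared deviation of the switched-on fraction from $1/2$, averaged over the common initial state and over a time window $[T_0,RT_0]$ with $R\ge3$. For bang-bang switching, its infimum over all cycle times is

$$(1+o(1))\,\frac{(R+1)\log(N/R)}{12\pi N^2}\qquad\text{as }N/R\to\infty .$$

The quantiles of a Kaiser–Bessel distribution of frequencies attain this value, with asymptotically the least possible spread. In the limit of weak disorder and weak control, taken at fixed $N$, Poisson randomization of the switching cannot lower the leading term, and any fixed amount of it restores the $N^{-1/2}$ law. The lower bound combines the integrality of device counts with the sharp Remez inequality.

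## I. INTRODUCTION

Air conditioners and similar loads can help to balance a power grid when an aggregator operates many of them together [1]. Such demand response (DR) leaves the devices synchronized, so their total consumption oscillates afterwards [2]. The value of the ensemble depends on how quickly, and how completely, this oscillation disappears.

Randomized switching is one remedy [3, 4]. Métivier, Luchnikov and Chertkov [5] combined it with a second one, diversity of the cycle times. They drew the cycle times independently from a disorder probability distribution (DPD) and computed the decay for four DPDs, of which the Gaussian was the fastest. In their simulations the decay stops when the deviation reaches order $N^{-1/2}$. The same plateau appears in later work on mean-field feedback [6].

Independent sampling is known to be noisier than regular sampling. This is the basis of the "quiet start" in plasma simulation [7], and placing frequencies at quantiles changes the finite-size exponents of the Kuramoto model [8].

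Discrepancy theory gives limits in the other direction. Hrubeš [9] proved that $N$ runners with distinct speeds on a circle are, at some time, unbalanced by order $\sqrt N$. On a window $[T_0,RT_0]$ with $3\le R\le N$, the classical Fejér-kernel argument [10], recalled in Section III D, gives a mean-square error of at least order $R/N^2$. We know of no earlier determination of the optimum on such a window. It turns out to contain an extra logarithm, as in Roth's theorem on planar discrepancy [11], and its leading constant can be found exactly.

As in [5], our devices do not interact. Protocols in which they react to one another [6, 12] are outside the scope of our lower bounds.

### A. Main results of the manuscript

We call a list of cycle times $\tau_1,\dots,\tau_N$ a *portfolio*. Informally, our messages are these.

1. With bang-bang switching and fixed $R\ge3$, the best portfolio lowers the root-mean-square floor from order $1/\sqrt N$ to order $\sqrt{\log N}/N$, and no portfolio goes lower.
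2. In the limit of weak disorder and weak control, randomization does not improve on the best portfolio.

To state them precisely, let $\mathcal N_\uparrow(t|\phi)$ be the fraction of devices that are on at time $t$, when all start at the same phase $\phi\in[0,1)$ of the thermostat cycle. Let $r$ be the Poisson switching rate, so that $r=\infty$ is bang-bang switching. The ensemble is given a time $T_0$ to recover and should then remain quiet until $RT_0$. Its error is

$$\mathcal E=\frac1{(R-1)T_0}\int_{T_0}^{RT_0}dt\int_0^1d\phi\;\mathbb E\Big(\mathcal N_\uparrow(t|\phi)-\frac12\Big)^2. \tag{1}$$

Throughout, $R\ge3$ and

$$L=\log\frac NR,\qquad \mathcal F=\frac{(R+1)L}{12\pi N^2}. \tag{2}$$

The positive constants $c,C,L_0$, and those implied by $O(\cdot)$ and $\asymp$, are absolute. In particular, $R$ may grow with $N$.

**Theorem 1 (the floor).** *Let $r=\infty$ and $R\ge3$, and take the infimum over all portfolios of $N$ devices.*

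*(a) If $L\ge L_0$, then $\inf\mathcal E=\big(1+O(L^{-1}\log L)\big)\mathcal F$.*

*(b) For every $N\ge1$, $\inf\mathcal E\asymp RN^{-2}\log(1+N/R)$.*

Independent sampling from any DPD gives an expected error of at least $1/(4N)$ (Section II). By (b), design improves its order exactly when $R=o(N)$. For $N=10^5$, as in [5], and $R=3$, the leading term $\mathcal F$ corresponds to an imbalance of about one device, against 158 for independent sampling. This figure is only indicative, since we do not track the constants in the remainder.

The optimal portfolio is explicit. Define $w$ by $\sinh\pi w=NL/R$, let $I_0$ be the modified Bessel function, and set

$$g(\omega)=\frac{\pi R}{L}\,I_0\!\Big(2\pi\sqrt{\omega(w-\omega)}\Big)\quad(0\le\omega\le w),\qquad \int_0^{\omega_j}g=j-\frac12,\qquad \tau_j=\frac{T_0}{\Omega+\omega_j}. \tag{3}$$

Here $\Omega\ge0$ is arbitrary. The function $g$ is Kaiser's window from signal processing [13], normalized to have mass $N$.

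**Theorem 2 (the optimal portfolio).** *Let $r=\infty$, $R\ge3$ and $L\ge L_0$.*

*(a) Portfolio (3) has $\mathcal E\le(1+CL^{-1}\log L)\mathcal F$. It also satisfies $|\mathcal N_\uparrow(t|\phi)-1/2|\le CRL/N$ for every $\phi$ and every $t\in[T_0,RT_0]$.*

*(b) Its frequencies $1/\tau_j$ span at most $(L+\log L+C)/(\pi T_0)$. The frequencies of any portfolio with $\mathcal E\le L\mathcal F$ span at least $(L-3\log L-C)/(\pi T_0)$.*

Thus, if the cycle times must lie in $[\tau_0-\Delta,\tau_0+\Delta]$ with $0<\Delta<\tau_0$, the earliest $T_0$ at which the floor can be reached is

$$T_0=\frac{\tau_0^2-\Delta^2}{2\pi\Delta}\,\big(L+O(\log L)\big).$$

For finite $r$ we work in the regime emphasized in [5]. With $\varepsilon=1/(r\tau_0)$, the *weak limit* is

$$\frac{\tau_0}{T_0}\to0,\qquad \frac{T_0}{\tau_j}=\frac{T_0}{\tau_0}+\omega_j,\qquad \frac{16\pi^2\varepsilon^2}{\tau_0}\,T_0\to\gamma\in[0,\infty), \tag{4}$$

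with $N$, $R$ and the real numbers $\omega_j$ fixed. Both the relative disorder and $\varepsilon$ tend to zero. The quantity $16\pi^2\varepsilon^2/\tau_0$ is the leading damping rate found in [5, Eq. (28)].

**Theorem 3 (randomization).** *In the weak limit, $\mathcal E$ converges to a number $\mathcal E_\gamma(\omega_1,\dots,\omega_N)$. The limit is the same if the average over $\phi$ is replaced by any one common initial state in the comfort zone. For $R\ge3$, $L\ge L_0$ and all $\gamma\ge0$,*

$$\max\Big\{\Big(1-\frac{C\log L}{L}\Big)\mathcal F,\ \frac vN\Big\}\ \le\ \inf_{\omega_1,\dots,\omega_N}\mathcal E_\gamma\ \le\ \Big(1+\frac{C\log L}{L}\Big)\mathcal F+\frac vN, \tag{5}$$

*where $v\asymp\min\{1,\sqrt{\gamma R}\}$ is given explicitly in (19).*

The constant in $\mathcal F$ has a simple explanation. Take $T_0=1$. At time $t$, a frequency band of width $w$ contains about $2wt$ boundaries between "on" and "off". Each contributes a rounding error with the familiar variance $1/12$ [14], which gives $(R+1)w/12$ on average over the window. Suppressing the coherent oscillation by time $1$ requires $w\approx L/\pi$. The work lies in showing that no arrangement of frequencies, however irregular or widely spread, avoids these two costs.

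Section II sets up the model. Section III proves Theorems 1 and 2, and Section IV proves Theorem 3. Section V lists what remains open.

## II. FORMULATION OF THE PROBLEM

We use the Basic Model of [5]. Device $j$ has a temperature $x$ that falls at speed $u_j$ when the device is on and rises at speed $u_j$ when it is off. A device that is on and below $x_\downarrow$ switches off at rate $r$. A device that is off and above $x_\uparrow$ switches on at rate $r$. Different devices switch independently, and $\tau_j=2(x_\uparrow-x_\downarrow)/u_j$.

A state in the comfort zone $[x_\downarrow,x_\uparrow]$ has phase

$$\phi=\frac{x_\uparrow-x}{2(x_\uparrow-x_\downarrow)}\ \ \text{(on)},\qquad \phi=\frac12+\frac{x-x_\downarrow}{2(x_\uparrow-x_\downarrow)}\ \ \text{(off)}.$$

Let $\chi$ be the $1$-periodic function equal to $1/2$ on $[0,1/2)$ and to $-1/2$ on $[1/2,1)$. For $r=\infty$,

$$\mathcal N_\uparrow(t|\phi)-\frac12=\frac1N\sum_{j=1}^N\chi(\phi+t/\tau_j). \tag{6}$$

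Suppose first that the $\tau_j$ are sampled independently from a DPD. For any $r$, $t$ and $\phi$, the devices are then on independently, with a common probability $1/2+b$. Hence

$$\mathbb E\Big(\mathcal N_\uparrow-\frac12\Big)^2=b^2+\frac{1/4-b^2}{N}\ge\frac1{4N}.$$

No choice of DPD or of $r$ removes this plateau. We therefore ask two questions.

- *Qualitative question.* Is the plateau forced by the finite size of the ensemble, or only by the sampling?
- *Quantitative question.* What is the least possible error, and which portfolio and switching rate attain it?

The average over $\phi$ in (1) reflects that the portfolio is assembled before the DR event is known. It cannot be dropped from Theorem 1. Two equal groups with cycle times $2T_0$ and $4T_0$, started at $\phi=0$, cancel exactly on $[T_0,3T_0)$. Theorem 3 shows that such resonances disappear in the weak limit.

From now on $T_0=1$. We write $\langle\cdot\rangle$ for the average over $t\in[1,R]$, and $\|y\|$ for the distance from $y$ to the nearest integer. Unless stated otherwise, sums over $k$ run over positive odd integers.

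## III. ANALYTIC SOLUTION FOR THE BANG-BANG ENSEMBLE

For a finite real measure $\nu$ on the frequency axis, put

$$\hat\nu(\xi)=\int e^{-2\pi i\xi\omega}\nu(d\omega),\qquad D_\nu(t,\phi)=\int\chi(\phi+\omega t)\,\nu(d\omega),\qquad V(\nu)=\Big\langle\int_0^1D_\nu^2\,d\phi\Big\rangle .$$

A portfolio corresponds to $\mu=\sum_j\delta_{\omega_j}$ with $\omega_j=1/\tau_j$, and (6) gives $N^2\mathcal E=V(\mu)$. Translating $\mu$ only shifts $\phi$ and leaves $V$ unchanged. We may therefore allow arbitrary real $\omega_j$, and take $\Omega=0$ in (3).

The Fourier coefficients of $\chi$ have modulus $1/(\pi k)$ at $\pm k$ for odd $k$, and vanish otherwise. For a bounded even function $\Psi$, the substitution $\xi=kt$ gives

$$\frac2{\pi^2}\sum_k\frac{\langle\Psi(kt)\rangle}{k^2}=\int_{\mathbb R}\Psi W\,d\xi,\qquad W(\xi)=\frac1{\pi^2(R-1)}\sum_{|\xi|/R\le k\le|\xi|}k^{-3}. \tag{7}$$

By Parseval's identity,

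$$V(\nu)=\int_{\mathbb R}|\hat\nu|^2W\,d\xi . \tag{8}$$

We also use the elementary identities

$$\int_0^1\chi(\phi)\chi(\phi+y)\,d\phi=\frac14-\|y\|,\qquad \|y\|=\frac2{\pi^2}\sum_k\frac{1-\cos2\pi ky}{k^2}. \tag{9}$$

### A. Features of the Spectral Weight and Auxiliary Estimates

**Lemma 1.** *The weight $W$ vanishes on $(-1,1)$, and*

$$W(\xi)\asymp\frac R{R^2+\xi^2}\quad(|\xi|\ge1),\qquad W(\xi)=\frac{R+1}{4\pi^2\xi^2}\Big(1+O\Big(\frac R{|\xi|}\Big)\Big)\quad(|\xi|\ge R).$$

*Proof.* The sum in (7) is empty for $|\xi|<1$ and lies between $1$ and $2$ for $1\le|\xi|\le R$. For $y=|\xi|/R\ge1$ it equals

$$\frac12\int_y^{Ry}z^{-3}dz+O(y^{-3})=\frac{R^2-1}{4\xi^2}\big(1+O(1/y)\big).$$

This proves everything except the lower bound for bounded $y\ge1$. Since $R\ge3$, the range of summation contains $[y,3y]$, which contains an odd integer. So the sum is at least $(3y)^{-3}$. ∎

**Lemma 2.** *Let $h$ be $1$-periodic with mean zero and $|h|\le1$. Suppose $G'$ is continuous and monotone on an interval $J$, with $|G'|\ge A>0$. Then $|\int_Jh(G(\omega))\,d\omega|\le1/A$.*

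*Proof.* Substitute $y=G(\omega)$. The factor $1/|G'|$ is monotone and at most $1/A$. The integral of $h$ over any interval has modulus at most $1$. Apply the second mean value theorem. ∎

The next lemma lets us wrap an arbitrarily wide portfolio around a circle of controlled length.

**Lemma 3.** *For every portfolio $\mu$ and every $P_0\ge2$ there is $P\in[P_0,2P_0]$ with*

$$V_P:=\frac1P\sum_{\xi\in\mathbb Z/P}|\hat\mu(\xi)|^2W(\xi)\le(1+C/P_0)\,V(\mu).$$

*Proof.* Put $\Phi=|\hat\mu|^2W\ge0$ and $a_0=1/(2P_0)$. Averaging over $a=1/P$ gives

$$\frac1{a_0}\int_{a_0}^{2a_0}a\sum_{m\in\mathbb Z}\Phi(ma)\,da=\int_{\mathbb R}\Phi(\xi)\,\Big[\frac{|\xi|}{a_0}\sum_{|\xi|/(2a_0)\le m\le|\xi|/a_0}m^{-2}\Big]d\xi .$$

The bracket is $1+O(a_0/|\xi|)$, and $\Phi$ vanishes for $|\xi|<1$. Some value of $a$ does at least as well as the average. ∎

We use the sharp Remez inequality of Tikhonov and Yuditskii [15, Theorem 1.1]. *Let $Q$ be a $2\pi$-periodic trigonometric polynomial of degree at most $n$. If $|Q|\le1$ on $[0,2\pi)$ outside a set of measure at most $\theta\in(0,2\pi)$, then $\max|Q|\le\mathfrak T_{2n}(\sec(\theta/4))$, where $\mathfrak T_{2n}$ is the Chebyshev polynomial.*

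**Lemma 4.** *Let $f(\omega)=\sum_{\xi\in\mathbb Z/P,\,|\xi|<1}c_\xi e^{2\pi i\xi\omega}$. Suppose $|f|\le A$ on $[0,P)$ outside a set of measure at most $s$, where $0<s\le P/2$. Then*

$$\max|f|\le A\exp\big(\pi s+Cs^3/P^2\big).$$

*Proof.* Apply the inequality with $n\le P$ and $\theta=2\pi s/P$. For $y=\theta/4\le\pi/4$,

$$\mathfrak T_{2n}(\sec y)=\cosh\Big(2n\int_0^y\sec z\,dz\Big)\le\exp\big(2P(y+Cy^3)\big).\qquad∎$$

### B. Lower Bound for an Arbitrary Portfolio

We prove that, for $L\ge L_0$ and any real $\omega_1,\dots,\omega_N$,

$$V(\mu)\ge\frac{R+1}{12\pi}\,(L-5\log L-C). \tag{10}$$

We may assume $V=V(\mu)\le RL$, since otherwise (10) is immediate. Put $B=RL$ and $A=RL^3$, and take $P\in[L^2,2L^2]$ from Lemma 3.

Let $F$ be an integer-valued counting function of the periodized points $\omega_j+P\mathbb Z$, counted with multiplicity. Then $F(\omega)-N\omega/P$ is $P$-periodic. Its Fourier coefficient at $\xi\in\mathbb Z/P$, $\xi\ne0$, is $\hat\mu(\xi)/(2\pi i\xi P)$.

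Let $G$ be $N\omega/P$ plus the partial Fourier sum of this periodic function over $|\xi|\le B$. Then

$$G'(\omega)=\frac1P\sum_{|\xi|\le B}\hat\mu(\xi)e^{2\pi i\xi\omega}.$$

Let $f$ be the same sum restricted to $|\xi|<1$. Both $G$ and $f$ are real.

*Step 1: where $G$ is steep, rounding costs $1/12$ per unit length.* By Parseval's identity and Lemmas 1 and 3,

$$\int_0^P(F-G)^2=\frac1P\sum_{|\xi|>B}\frac{|\hat\mu(\xi)|^2}{4\pi^2\xi^2}\le\Big(1+\frac CL\Big)\frac{V_P}{R+1}\le\frac V{R+1}+C. \tag{11}$$

Let $E=\{\omega\in[0,P):|G'(\omega)|>A\}$. Unless $G'$ is constant, each of $G'-A$, $G'+A$ and $G''$ has at most $2BP$ zeros per period. In either case, $E$ splits into at most $6BP+1\le13A$ intervals on which $G'$ is monotone.

Because $F$ is integer-valued, $(F-G)^2\ge\|G\|^2$. Applying Lemma 2 on each interval with $h(y)=\|y\|^2-1/12$ gives

$$\int_0^P(F-G)^2\ge\int_E\|G\|^2\ge\frac{|E|}{12}-13 .$$

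Together with (11), this yields

$$|E|\le\frac{12V}{R+1}+C. \tag{12}$$

*Step 2: removal of the intermediate frequencies.* By Lemma 1,

$$\int_0^P(G'-f)^2=\frac1P\sum_{1\le|\xi|\le B}|\hat\mu(\xi)|^2\le\frac{CB^2}{R}V_P\le CR^2L^3 .$$

By Chebyshev's inequality, $|G'-f|>A$ on a set of measure at most $CL^{-3}$. So by (12), $|f|\le2A$ outside a set of measure at most

$$s=\frac{12V}{R+1}+C\le12L+C .$$

*Step 3: the exceptional set must be large.* The mean of $f$ is $N/P$. For large $L$ we have $s\le P/2$ and $s^3/P^2\le1$, so Lemma 4 gives $N/P\le CAe^{\pi s}$. Therefore

$$\pi s\ge\log\frac N{CAP}\ge L-5\log L-C,$$

which is (10). ∎

### C. The Optimal Portfolio

We prove Theorem 2(a). Extend $g$ from (3) by zero and identify it with the measure $g\,d\omega$. Put $\beta=\pi w$, so that $\beta=L+\log L+O(1)$. The classical transform of Kaiser's window [13] is

$$\int_{-1}^1I_0\big(\beta\sqrt{1-y^2}\big)e^{-izy}\,dy=\frac{2\sinh\sqrt{\beta^2-z^2}}{\sqrt{\beta^2-z^2}}.$$

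Substituting $y=2\omega/w-1$ and $z=\beta\xi$ gives $\int g=(R/L)\sinh\beta=N$, and

$$|\hat g(\xi)|\le\frac RL\min\Big\{\beta,\frac1{\sqrt{\xi^2-1}}\Big\}\qquad(|\xi|\ge1). \tag{13}$$

The square of the minimum has integral $O(\log L)$ over $|\xi|\ge1$. Since $W\le C/R$,

$$V(g)\le CRL^{-2}\log L\le CR/L. \tag{14}$$

Now let $G(\omega)=\int_{-\infty}^\omega g$. The counting function of the portfolio is $\lfloor G+1/2\rfloor$. The rounding error

$$q=\lfloor G+1/2\rfloor-G$$

vanishes outside $[0,w]$ and satisfies $|q|=\|G\|\le1/2$. It is a mean-zero periodic function of $G$, and $\hat\mu-\hat g=2\pi i\xi\,\hat q$.

The density $g$ is monotone on each half of $[0,w]$. On $[1,w-1]$ it is at least $RL^2$ for large $L$, because $I_0(z)\ge cz^8$. Lemma 2 therefore gives

$$\int q^2\le\frac w{12}+C,\qquad \Big|\int_Jq\Big|\le\frac2{RL^2}\quad\text{for every interval }J\subset[1,w-1]. \tag{15}$$

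Put $B=RL$, and let $\bar q$ be the centered moving average of $q$ over length $1/(2B)$. By (15), $|\bar q|\le4/L$ on $[2,w-2]$. Also $|\bar q|\le1/2$ everywhere, and $\bar q=0$ outside $[-1,w+1]$. Hence $\int\bar q^{\,2}\le C$.

The Fourier multiplier of this average is at least $2/\pi$ on $[-B,B]$, so $\int_{-B}^B|\hat q|^2\le C$. Splitting (8) at $|\xi|=B$ and using Lemma 1 and (15),

$$V(\mu-g)=\int4\pi^2\xi^2W|\hat q|^2\,d\xi\le CR+\Big(1+\frac CL\Big)(R+1)\int q^2\le(R+1)\Big(\frac w{12}+C\Big).$$

The functional $\sqrt V$ is a seminorm, and $\sqrt{V(g)V(\mu-g)}\le CR$ by (14). Consequently

$$V(\mu)\le\frac{R+1}{12\pi}\,(L+\log L+C). \tag{16}$$

Inequalities (10) and (16) prove Theorem 1(a) and the first claim of Theorem 2(a).

For the pointwise claim, let $1\le t\le R$. The function $D_g(t,\cdot)$ is continuous, and (13) bounds its Fourier series absolutely:

$$|D_g(t,\phi)|\le\frac2\pi\sum_k\frac{|\hat g(kt)|}k\le CR .$$

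The interval $[0,w]$ splits into at most $2wt+2$ intervals on which $\chi(\phi+\omega t)$ is constant. Since $|q|\le1/2$, the measure $\mu-g$ gives each of them a mass of modulus at most $1$. Thus $|D_\mu|\le CR+wt+1\le CRL$. ∎

### D. Least Diversity and Long Windows

*Proof of Theorem 2(b).* The first claim follows from $\pi w=L+\log L+O(1)$. The second is a variant of the classical exponential limit on time–frequency concentration [16], and we derive it from the lemmas above.

Suppose the frequencies span a length $\ell$. Put $s=\ell+2$ and apply Lemma 3 with $P_0=s^2$. Let $n(\omega)$ count the periodized points in $(\omega-1/2,\omega+1/2]$, and let $f$ be its partial Fourier sum over $|\xi|<1$. Since $\xi^{-2}\le CRW(\xi)$ for $|\xi|\ge1$,

$$\int_0^P(n-f)^2\le\frac1P\sum_{|\xi|\ge1}\frac{|\hat\mu(\xi)|^2}{\xi^2}\le CRV(\mu)\le CR^2L^2 .$$

The last step uses $\mathcal E\le L\mathcal F$.

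The function $n$ vanishes outside a set of measure $\ell+1$ per period. Hence $|f|\le CRL$ outside a set of measure $s$. The mean of $f$ is $N/P$, so Lemma 4 gives $N\le CRL\,s^2e^{\pi s}$. If $\ell\le L$, this yields $\pi\ell\ge L-3\log L-C$. If $\ell>L$, that inequality is trivial. ∎

*Proof of Theorem 1(b).* For $L\ge L_0$ the claim follows from (a). Otherwise $N\le CR$, and we must show $\inf V\asymp N$.

By (9), $V(\mu)=\sum_{i,j}\langle1/4-\|(\omega_i-\omega_j)t\|\rangle$. This tends to $N/4$ as all frequency differences tend to infinity, which gives the upper bound.

For the lower bound we use the Fejér-kernel argument [10]. With $B=R+4N$, positivity of that kernel gives

$$\int_{-B}^B|\hat\mu|^2\,d\xi\ge\int_{-B}^B\Big(1-\frac{|\xi|}B\Big)|\hat\mu|^2\,d\xi\ge NB .$$

The range $|\xi|<1$ contributes at most $2N^2\le NB/2$. By Lemma 1, $V\ge cRN/B$, and this is at least $cN$ when $N\le CR$. ∎

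## IV. BASIC MODEL WITH RANDOMIZATION

### A. The Weak Limit

Fix a common initial state in the comfort zone, with phase $\phi$. Let $\Theta_j(t)$ be $\phi$ plus the time that device $j$ has spent in the zone, divided by $\tau_j$. During an excursion from the zone, $\Theta_j$ rests at a point of $\frac12\mathbb Z$. Whenever $\Theta_j\notin\frac12\mathbb Z$, the on-indicator of the device is $1/2+\chi(\Theta_j)$.

The excursion lengths $d_1,d_2,\dots$ of a device are independent exponential variables with mean $2/r$, and are zero if $r=\infty$. The number completed by time $t\in[1,R]$ is $n=2(\Theta_j-\phi)+O(1)$, which is at most $2R/\tau_j+O(1)$. Put $\tilde\tau_j=\tau_j+4/r$, also for $j=0$. Adding the times spent inside and outside the zone gives

$$\tilde\tau_j\,(\Theta_j-\phi)=t-\sum_{i\le n}\Big(d_i-\frac2r\Big)+O\Big(\frac1r+\max_{i\le n+1}d_i\Big). \tag{17}$$

In the limit (4), $\varepsilon$ is at most of order $\sqrt{\tau_0}$. The error term in (17), divided by $\tilde\tau_j$, is of order $\varepsilon\log(1/\tau_0)$ in probability, and so tends to zero. The total time outside the zone is of order $\varepsilon$ in probability, so $n\tau_0/(2t)\to1$ in probability.

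Anscombe's theorem [17] states that the central limit theorem for i.i.d. summands of finite variance remains valid for a random number of terms, provided its ratio to a deterministic sequence tending to infinity converges to $1$ in probability. Moreover $1/\tilde\tau_j-1/\tilde\tau_0\to\omega_j$. Therefore, for each $t$,

$$\Theta_j(t)-\phi-t/\tilde\tau_0\ \Longrightarrow\ \omega_jt+\zeta_j,$$

where the $\zeta_j$ are independent centered Gaussians of variance $\gamma t/(2\pi^2)$.

Now let $t$ be uniform on $[1,R]$. For $m\in\mathbb Z^N$, dominated convergence gives

$$\big\langle\mathbb E\,e^{2\pi i\sum_jm_j\Theta_j}\big\rangle=\Big\langle e^{2\pi i(\phi+t/\tilde\tau_0)\sum_jm_j}\prod_je^{2\pi im_j\omega_jt-\gamma m_j^2t}\Big\rangle+o(1).$$

By the Riemann–Lebesgue lemma, this tends to zero unless $\sum_jm_j=0$. Hence $(\Theta_j)_j$ converges in law, modulo $1$, to $(U+\omega_jt+\zeta_j)_j$, where $U$ is an independent uniform phase.

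Each limiting coordinate avoids the closed set $\frac12\mathbb Z$ almost surely. The continuous mapping theorem and Parseval's identity in $U$ now show that $N^2\langle\mathbb E(\mathcal N_\uparrow-1/2)^2\rangle$ converges to

$$V_\gamma(\mu)=\frac2{\pi^2}\sum_k\frac{\langle e^{-2\gamma k^2t}|\hat\mu(kt)|^2\rangle}{k^2}+Nv=\int|\hat\mu|^2W_\gamma\,d\xi+Nv, \tag{18}$$

where $\mu=\sum_j\delta_{\omega_j}$ and

$$W_\gamma(\xi)=\frac1{\pi^2(R-1)}\sum_{|\xi|/R\le k\le|\xi|}\frac{e^{-2\gamma k|\xi|}}{k^3},\qquad v=\frac2{\pi^2}\sum_k\frac{\langle1-e^{-2\gamma k^2t}\rangle}{k^2}. \tag{19}$$

The limit does not depend on the initial state. By bounded convergence it is also the limit of $N^2\mathcal E$. This proves the first two assertions of Theorem 3, with $\mathcal E_\gamma=V_\gamma/N^2$.

### B. Comparison of Randomization with Diversity

Since $0\le W_\gamma\le W$, we have $Nv\le V_\gamma\le V+Nv$. Together with (16), this gives the upper bound in (5) and the lower bound $v/N$.

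Let $Z$ be a standard Gaussian. By (9), $v=\langle\mathbb E\|\sqrt{\gamma t}\,Z/\pi\|\rangle$. Since $|y|-2y^2\le\|y\|\le|y|$,

$$v_1-\gamma R\le v\le v_1,\qquad v_1=\frac{\sqrt\gamma}\pi\,\langle\sqrt t\rangle\,\mathbb E|Z|\asymp\sqrt{\gamma R}. \tag{20}$$

As $v$ increases with $\gamma$ and is at most $1/4$, it follows that $v\asymp\min\{1,\sqrt{\gamma R}\}$.

It remains to compare $V_\gamma$ with the floor. Noise damps the high harmonics that carry the rounding error, so (10) does not apply directly. We show that a single random detuning of a bang-bang portfolio does as well as the noise, up to a factor $1+C/L$.

We may assume $V_\gamma(\mu)\le RL$. Then $v\le Le^{-L}$, so $\gamma R\le L^{-4}$ for large $L$. Put $R'=R/(1+2/L)$, and let $S$ have density proportional to $t$ on $[1,R']$. With independent standard Gaussians $Z_j$, also independent of $S$, define

$$\eta_j=\frac1\pi\sqrt{\frac\gamma{2S}}\,Z_j,\qquad \mu'=\sum_j\delta_{\omega_j+\eta_j},\qquad M(\xi)=\mathbb E\cos2\pi\xi(\eta_1-\eta_2)=\mathbb E\,e^{-2\gamma\xi^2/S}.$$

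Expanding the square gives $\mathbb E|\hat\mu'|^2=M|\hat\mu|^2+N(1-M)$. By (7) and (9),

$$\int W(\xi)(1-\cos2\pi\xi y)\,d\xi=\langle\|ty\|\rangle\le\langle t\rangle|y|.$$

Hence

$$\mathbb E\,V(\mu')\le\int MW|\hat\mu|^2\,d\xi+N\langle t\rangle\,\mathbb E|\eta_1-\eta_2|. \tag{21}$$

We compare the two terms with those of (18).

*The second term.* The choice of $S$ gives $\mathbb E\,S^{-1/2}\le(1+C/L)\langle\sqrt t\rangle/\langle t\rangle$. So this term is at most $(1+C/L)Nv_1$. By (20) and $\gamma R\le L^{-4}$, it is at most $(1+C/L)Nv$.

*The first term.* We claim that $MW\le(1+C/L)W_\gamma$ everywhere. Both sides vanish for $|\xi|<1$.

For $1\le|\xi|\le RL$, the inequality $1-e^{-z}\le z$ gives $W-W_\gamma\le C\gamma L$, while Lemma 1 gives $W\ge c/(RL^2)$. Thus

$$1-W_\gamma/W\le C\gamma RL^3\le C/L,$$

and the claim follows from $M\le1$.

For $\xi>RL$, the first odd integer in the sum defining $W_\gamma$ is at most $\xi/R+2\le\xi/R'$. The summand decreases in $k$, so

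$$\sum_{\xi/R\le k\le\xi}\frac{e^{-2\gamma k\xi}}{k^3}\ge\frac12\int_{\xi/R'}^{\xi}\frac{e^{-2\gamma z\xi}}{z^3}\,dz=\frac1{2\xi^2}\int_1^{R'}t\,e^{-2\gamma\xi^2/t}\,dt=\frac{R'^2-1}{4\xi^2}\,M(\xi).$$

By Lemma 1, this gives $W_\gamma\ge(1-C/L)MW$. Negative $\xi$ follow by evenness.

We conclude that $\mathbb E\,V(\mu')\le(1+C/L)V_\gamma(\mu)$. Every realization of $\mu'$ obeys (10), so

$$V_\gamma(\mu)\ge\frac{R+1}{12\pi}\,(L-5\log L-C).$$

This completes the proof of Theorem 3. ∎

## V. CONCLUSIONS AND PATH FORWARD

With bang-bang switching and $3\le R=o(N)$, the $N^{-1/2}$ plateau comes from independent sampling of the cycle times. Finite size by itself forces only the mean-square error $(1+o(1))\mathcal F$. The Kaiser–Bessel portfolio attains this value with asymptotically the least possible diversity.

In the weak limit, no switching rate improves the leading term. For fixed $\gamma>0$ and $R\ge3$, the best error is instead $(1+o(1))v/N$. Randomization accelerates the decay of the expected consumption, as [5] found, but it then sets the floor of a well-designed finite ensemble.

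Several questions remain.

- *Peak error.* For fixed $R\ge3$ and $r=\infty$, Theorems 1 and 2 place the optimal worst-case deviation between $c\sqrt{\log N}/N$ and $CR\log N/N$. We have not determined its order.
- *Imperfect tuning.* The derivation of (21) also applies to i.i.d. frequency errors $\eta_j$. They add at most $(R+1)T_0\,\mathbb E|\eta_1|/N$ to the expected error, so a precision of $o(L/(NT_0))$ preserves the floor. This is demanding, and the optimum for coarser catalogues of devices is open.
- *Strong control.* Theorem 3 takes the weak limit before optimizing the portfolio. We do not treat finite $r$ outside that limit.
- *Short windows.* For $R<3$, the weight $W$ has additional gaps. A portfolio may be able to exploit them, and the constant may change.
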